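# A short proof of the convergence bounds for stochastic streaming gradients with dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Godichon-Baggioni, Werge and Wintenberger bounded the mean squared error of streaming stochastic gradient methods, with and without Polyak–Ruppert averaging, when the gradients are dependent and biased. We give a short, self-contained proof of both of their theorems. One recursion controls all the moments of the iterates, and it is solved by taking a maximum. For the average, centering the gradients on the past removes every cross-covariance. The assumptions are not strengthened and the leading terms of the averaged bound are unchanged. The last-iterate constants and the dependence and bias remainders improve.

*Keywords:* stochastic optimization, streaming data, dependent data, biased gradients, Polyak–Ruppert averaging

## 1. Introduction

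Stochastic gradient methods (Robbins and Monro, 1951) suit data streams because they use each observation once. For independent data, averaging their iterates is statistically efficient (Ruppert, 1988; Polyak and Juditsky, 1992). Moulines and Bach (2011) gave non-asymptotic bounds in that setting, and Godichon-Baggioni et al. (2021) extended them to batches of varying size.

When the stream is dependent, a gradient is generally biased given the past. Godichon-Baggioni et al. (2022), henceforth GWW, showed how large or growing batches compensate for this. Their Theorem 1 treats the last iterate and their Theorem 2 the average; all numbering refers to their 2022 preprint. Their proof imports a proposition on recursive inequalities and applies it to separate recursions for the second and fourth moments. It then estimates two double sums of cross-covariances and carries the resulting terms through a calculus of generalized harmonic sums.

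**Contributions.** We prove both theorems without these steps, using three observations.

1. The squared $L^p$ norm of the error satisfies the same recursion for every $p\ge2$, up to a factor $p-1$. Fourth moments therefore need no analysis of their own.
2. This recursion bounds the new error by a multiple of the larger of the old error and a noise level. Iterating produces a maximum, so there is no weighted sum of past noise to estimate.
3. After conditional centering, the noise in the average consists of martingale differences. Dependence enters through one single sum, for which the triangle inequality suffices.

The tools have precedents. The first observation rests on the 2-uniform smoothness of $L^p$ (see Ball et al., 1994; Rio, 2009). Li et al. (2025) used it in this way for independent data and a constant learning rate. Dereich and Müller-Gronbach (2019) work with a predictable bias plus a martingale difference, and use one-step comparisons with a maximum. They assume almost sure bounds on the bias, rely on a modified Burkholder–Davis–Gundy inequality, and leave their constants unspecified, so their results do not contain those of GWW. Splitting time at $t/2$, linearizing at the minimizer and summing by parts are classical (Polyak and Juditsky, 1992; Moulines and Bach, 2011). Our contribution is the short route through the dependent problem. Every auxiliary result is proved below.

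**Organization.** Section 2 sets up the problem. Section 3 states the two theorems and compares them with the originals. Section 4 concludes, and Section 5 contains the proofs.

## 2. Problem Formulation

Write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. We minimize a differentiable function $L$ over a closed convex set $\Theta\subseteq\mathbb R^d$. At time $t$, a batch of $n_t$ differentiable random losses arrives, and $l_t$ denotes their mean. With $\mathcal P_\Theta$ the Euclidean projection, the iterates and their average are

$$
\theta_t=\mathcal P_\Theta\big(\theta_{t-1}-\gamma_t\nabla l_t(\theta_{t-1})\big),\qquad
\bar\theta_t=\frac1{N_t}\sum_{i=1}^tn_i\theta_{i-1},\qquad N_t=\sum_{i=1}^tn_i. \tag{1}
$$

The unprojected method is the case $\Theta=\mathbb R^d$. Its iterates are unconstrained, so the assumptions are then read on the whole space, as the proof in GWW also requires.

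The losses are adapted to a filtration $(\mathcal F_t)$, and $\mathbb E_t$ denotes conditional expectation given $\mathcal F_t$. The starting point $\theta_0\in\Theta$ is $\mathcal F_0$-measurable, with a finite moment of the order $p$ under consideration.

### 2.1. Quasi-strong Convex Objectives

Assume that $L$ has a unique minimizer $\theta^*\in\Theta$, that $\nabla L(\theta^*)=0$, and that for some $\mu>0$,

$$
L(\theta^*)\ge L(\theta)+\langle\nabla L(\theta),\theta^*-\theta\rangle+\frac\mu2|\theta-\theta^*|^2,\qquad\theta\in\Theta.
$$

This is GWW (4), with the sign corrected as in their journal version. We use only the known consequence (Necoara et al., 2019)

$$
\langle\nabla L(\theta),\theta-\theta^*\rangle\ge\mu|\theta-\theta^*|^2. \tag{2}
$$

To check it, put $v=\theta-\theta^*$ and $f(z)=L(\theta^*+zv)-L(\theta^*)\ge0$. The assumption gives $(f(z)/z)'\ge\mu|v|^2/2$ on $(0,1]$. Hence both $f(1)$ and $f'(1)-f(1)$ are at least $\mu|v|^2/2$.

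### 2.2. Gradient Assumptions: Dependence, Bias, Smoothness, and Noise

The following conditions are imposed for every $t\ge1$ and every $\mathcal F_{t-1}$-measurable $\theta\in L^p$ with values in $\Theta$.

**Assumption 1-p** (dependence and bias). *For some constants $D_\nu,B_\nu\ge0$,*
$$\|\mathbb E_{t-1}\nabla l_t(\theta)-\nabla L(\theta)\|_p^p\le\nu_t^p\big(D_\nu^p\|\theta-\theta^*\|_p^p+B_\nu^p\big).$$

**Assumption 2-p** (expected smoothness). $\|\nabla l_t(\theta)-\nabla l_t(\theta^*)\|_p\le\kappa_t\|\theta-\theta^*\|_p$.

**Assumption 3-p** (gradient noise). $\|\nabla l_t(\theta^*)\|_p\le\sigma_t$.

## 3. Convergence Analysis

The quantities to bound are $\delta_t=\mathbb E|\theta_t-\theta^*|^2$ and $\bar\delta_t=\mathbb E|\bar\theta_t-\theta^*|^2$.

**Learning rate and function forms.** As in GWW, take

$$
n_t=C_\rho t^\rho,\quad\gamma_t=C_\gamma n_t^\beta t^{-\alpha},\quad\nu_t=n_t^{-\nu},\quad\kappa_t=C_\kappa n_t^{-\kappa},\quad\sigma_t=C_\sigma n_t^{-\sigma}.
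$$

Here $C_\rho\in\mathbb N$, $\rho\in[0,1)$, $\beta\in[0,1]$, $\kappa,\sigma\in[0,1/2]$, and $\nu,C_\gamma,C_\kappa,C_\sigma>0$. Integrality of $n_t$ is never used. Throughout, we assume their two conditions

$$
a:=\alpha-\rho\beta\in(1/2,1),\qquad\mu_\nu:=\mu-\mathbb 1_{\{\rho=0\}}2D_\nu C_\rho^{-\nu}>0.
$$

Thus $\gamma_t=\gamma_1t^{-a}$. Define the exponents

$$
s=a+2\rho\sigma=\rho(2\sigma-\beta)+\alpha,\qquad
\delta=\begin{cases}s,&B_\nu=0,\\ \min\{s,2\rho\nu\},&B_\nu\ne0.\end{cases}
$$

They satisfy $0\le\delta\le s\le a+\rho<1+\rho$.

### 3.1. Stochastic Streaming Gradients

**Theorem 1.** *Under Assumptions 1-p to 3-p with $p=2$, for every $t\ge1$,*

$$
\delta_t\le\pi_t+\frac{2^{1+2\rho\nu}B_\nu^2}{\mu\mu_\nu C_\rho^{\frac{2\nu}{1+\rho}}N_t^{\frac{2\rho\nu}{1+\rho}}}
+\frac{2^{1+s}C_\sigma^2C_\gamma}{\mu_\nu C_\rho^{\frac{2\sigma-\beta-\alpha}{1+\rho}}N_t^{\frac{\rho(2\sigma-\beta)+\alpha}{1+\rho}}}. \tag{3}
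$$

*The term $\pi_t$ is given explicitly in (9), and $\pi_t=O\big(\exp(-cN_t^{(1+\rho\beta-\alpha)/(1+\rho)})\big)$ for some $c>0$.*

**Sketch of proof.** One step of (1) gives $\delta_t\le e^{(\eta_t-\mu/2)\gamma_t}\max\{\delta_{t-1},R_t\}$, where $\eta_t$ decreases to zero and the noise level $R_t$ is non-increasing. Iteration yields $\delta_t\le\max\{\pi_t,R_{\lceil t/2\rceil}\}$.

**Related work.** The bound GWW (7) has the factors $2^{(2+6\rho\nu)/(1+\rho)}$ and $2^{(7+6\rho\sigma)/(1+\rho)}$ where (3) has $2^{1+2\rho\nu}$ and $2^{1+s}$. Ours are smaller because $\rho<1$ and $s<2$.

**Decay of the initial conditions.** Both our $\pi_t$ and that of GWW contain an auxiliary constant $C_\delta$, which in each case only has to be large enough. For a common value, ours is no larger; this is checked after the proof. The constant $c$ is also present in GWW (22), although their $O$-notation suppresses it.

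### 3.2. Averaged Stochastic Streaming Gradients

Assume now that $L$ is twice differentiable and that, with $H=\nabla^2L(\theta^*)$,

$$
\|\nabla^2L(\theta)-H\|_{\rm op}\le C_\nabla'|\theta-\theta^*|,\qquad\theta\in\Theta. \tag{4}
$$

GWW also assume that $\nabla L$ is Lipschitz, which we do not use. Their two remaining conditions are as follows.

**Assumption 4.** *There are positive semidefinite matrices $\Sigma,\Sigma_t$ such that*
$$n_t^{2\sigma}\,\mathbb E[\nabla l_t(\theta^*)\nabla l_t(\theta^*)^\top]\preceq\Sigma+\Sigma_t,\qquad\operatorname{Tr}\Sigma_t=C_\sigma'n_t^{-2\sigma'},$$
*where $C_\sigma'\ge0$ and $\sigma'\in(0,1/2]$.*

**Assumption 5** (projected method only). *The distance $D_\Theta$ from $\theta^*$ to $\partial\Theta$ is positive, and $\sup_{\theta\in\Theta}|\nabla l_t(\theta)|\le G_\Theta$ almost surely for every $t$.*

In both methods, $\theta^*$ is interior to $\Theta$. Letting $\theta\to\theta^*$ along lines in (2) gives $H\succeq\mu I$. Set $\Lambda=\operatorname{Tr}(H^{-1}\Sigma H^{-1})$.

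**Theorem 2.** *Suppose that Assumptions 1-p to 3-p hold with $p=4$, together with (4), Assumption 4 and, for the projected method, Assumption 5. Then*

$$
\begin{aligned}
\bar\delta_t^{1/2}\le{}&\frac{\Lambda^{1/2}}{N_t^{1/2}}\mathbb 1_{\{\sigma=1/2\}}
+\frac{2^{1/2}\Lambda^{1/2}C_\rho^{\frac{1-2\sigma}{2(1+\rho)}}}{N_t^{\frac{1+2\rho\sigma}{2(1+\rho)}}}\mathbb 1_{\{\sigma\ne1/2\}}
+\frac{2^{1/2}C_\sigma'^{1/2}C_\rho^{\frac{1-2(\sigma+\sigma')}{2(1+\rho)}}}{\mu N_t^{\frac{1+2\rho(\sigma+\sigma')}{2(1+\rho)}}}\\
&+O\Big(\max\Big\{N_t^{-\frac{2+\rho(2\sigma+\beta)-\alpha}{2(1+\rho)}},N_t^{-\frac{\rho(2\sigma-\beta)+\alpha}{1+\rho}}\Big\}\Big)
+O\Big(N_t^{-\frac{\delta+2\rho\nu}{2(1+\rho)}}\Big)+\mathbb 1_{\{B_\nu\ne0\}}\Psi_t,
\end{aligned} \tag{5}
$$

*where $\Psi_t=O(N_t^{-\rho\nu/(1+\rho)})$. For every $t\ge1$, the second line can be replaced by the explicit expression (14).*

**Sketch of proof.** We write $H(\theta_{i-1}-\theta^*)$ as the sum of a rescaled increment, two martingale differences, the conditional bias and a quadratic remainder. Each of the five terms is then averaged directly.

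**Related work.** The first line of (5) is exactly GWW (10), and the first remainder is the same as theirs. Their second remainder is $\tilde O(N_t^{-(\delta+\rho\nu)/(2(1+\rho))})$, where $\tilde O$ hides logarithms. Ours has $2\rho\nu$ in place of $\rho\nu$ and no logarithm.

**Behavior for $B_\nu$.** GWW bound their $\Psi_t$ by a maximum of five rates, one of which is $\tilde O(N_t^{-(\delta/2+\rho\nu)/(2(1+\rho))})$. Since $\delta\le2\rho\nu$ when $B_\nu\ne0$, our single rate is at least as fast as this one. Thus (5) implies their Theorem 2. A comparison with their explicit formula for $\Psi_t$ follows the proof.

## 4. Conclusions

Both theorems follow from a one-step inequality in $L^p$ and the orthogonality of martingale differences. The dependence of the stream is used only through the size of the conditional bias. The argument also bounds every moment of the last iterate allowed by the assumptions, under the same condition $\mu_\nu>0$.

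## 5. Proofs

We first solve a deterministic recursion. We then show that the moments of the error satisfy it, and finally we average.

**Proposition 1.** *Let $(u_t),(\gamma_t),(\eta_t),(R_t)$ be non-negative sequences, the last two non-increasing. Let $\lambda>0$, and suppose that*
$$u_t\le e^{(\eta_t-\lambda)\gamma_t}\max\{u_{t-1},R_t\},\qquad t\ge1.$$
*Then, for $1\le m\le t$,*
$$u_t\le\max\big\{R_m,\ e^{T}\max\{u_0,R_1\}\big\},\qquad T=\sum_{i=1}^t\eta_i\gamma_i-\lambda\sum_{i=m}^t\gamma_i.$$

*Proof.* Put $S_k=\sum_{i=k}^t(\eta_i-\lambda)\gamma_i$. Iteration gives
$$u_t\le\max\{u_0e^{S_1},R_1e^{S_1},\dots,R_te^{S_t}\}.$$
If $k\le m$, then $S_k\le T$. If $k>m$ and $\eta_k>\lambda$, monotonicity gives $S_k\le S_m\le T$. If $k>m$ and $\eta_k\le\lambda$, then $S_k\le0$, so $R_ke^{S_k}\le R_m$. ∎

To pass from $t$ to $N_t$, put $\tau=(N_t/C_\rho)^{1/(1+\rho)}$. Comparing $N_t$ with an integral gives

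$$
tn_t/2\le N_t\le tn_t,\qquad\text{hence}\qquad\tau\le t\le2\tau. \tag{6}
$$

We write $e_t=\theta_t-\theta^*$, $g_t=\nabla l_t(\theta_{t-1})$ and $b_t=\mathbb E_{t-1}g_t-\nabla L(\theta_{t-1})$. Assumptions 1-p to 3-p give

$$
\|b_t\|_p\le\nu_t(D_\nu\|e_{t-1}\|_p+B_\nu),\qquad\|g_t\|_p\le\kappa_t\|e_{t-1}\|_p+\sigma_t. \tag{7}
$$

By induction, all these variables belong to $L^p$.

### 5.1. Proofs for Section 3.1

The first lemma is the classical smoothness inequality. For $p=2$, which is all that Theorem 1 needs, it is the expansion of a square.

**Lemma 1.** *For $p\ge2$ and random vectors $X,Y\in L^p$,*
$$\|X+Y\|_p^2\le\|X\|_p^2+2\|X\|_p^{2-p}\,\mathbb E\big[|X|^{p-2}\langle X,Y\rangle\big]+(p-1)\|Y\|_p^2,$$
*where the middle term is zero if $X=0$ almost surely.*

*Proof.* Let $F(z)=\mathbb E|X+zY|^p$ and $\varphi=F^{2/p}$. Dominated convergence shows that $F$ is $C^2$, and Hölder's inequality gives
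$$F''(z)\le p(p-1)\mathbb E\big[|X+zY|^{p-2}|Y|^2\big]\le p(p-1)F(z)^{1-2/p}\|Y\|_p^2.$$
If $F$ has no zero, then $2/p\le1$ implies $\varphi''\le\frac2pF^{2/p-1}F''\le2(p-1)\|Y\|_p^2$. If $F(z_0)=0$, then $\varphi(z)=(z-z_0)^2\|Y\|_p^2$, and the same bound on $\varphi''$ holds. Taylor's formula for $\varphi$ on $[0,1]$ proves the claim. ∎

For $p\ge2$, define the non-increasing sequences

$$
\eta_t=C_\delta\big(\mathbb 1_{\{\rho\ne0\}}2D_\nu\nu_t+2(p-1)\kappa_t^2\gamma_t\big),\qquad
R_t=\frac{2B_\nu^2\nu_t^2}{\mu\mu_\nu}+\frac{2(p-1)\sigma_t^2\gamma_t}{\mu_\nu}. \tag{8}
$$

Here $C_\delta\ge1$ is any constant such that $\eta_t\ge3\mu/2-1/\gamma_t$ for all $t$. The right side is positive for only finitely many $t$, so every sufficiently large constant works. If $\gamma_1\le2/(3\mu)$, one may take $C_\delta=1$. Finally, set

$$
\pi_t=\max\{\|e_0\|_p^2,R_1\}\exp\Big(\sum_{i=1}^t\eta_i\gamma_i-\frac{\mu\gamma_1}4t^{1-a}\Big). \tag{9}
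$$

Since $\eta_t\to0$, the sum in (9) is $o(t^{1-a})$. Hence $\pi_t=O(\exp(-\mu\gamma_1t^{1-a}/8))$.

**Lemma 2** (all moments). *Under Assumptions 1-p to 3-p with $p\ge2$,*
$$\|e_t\|_p^2\le\max\{\pi_t,R_{\lceil t/2\rceil}\},\qquad t\ge1.$$

*Proof.* Put $u_t=\|e_t\|_p^2$ and $x=\|e_{t-1}\|_p$. Conditioning on $\mathcal F_{t-1}$ replaces $g_t$ by $\nabla L(\theta_{t-1})+b_t$ in the next expectation. By (2), Hölder's inequality and (7),
$$\mathbb E\big[|e_{t-1}|^{p-2}\langle e_{t-1},g_t\rangle\big]\ge\mu x^p-\nu_t(D_\nu x+B_\nu)x^{p-1}.$$
Projection does not increase the distance to $\theta^*$. Lemma 1 with $X=e_{t-1}$ and $Y=-\gamma_tg_t$ therefore gives
$$u_t\le x^2-2\gamma_t(\mu-D_\nu\nu_t)x^2+2\gamma_tB_\nu\nu_tx+2(p-1)\gamma_t^2(\kappa_t^2x^2+\sigma_t^2).$$
Using $2B_\nu\nu_tx\le\mu x^2/2+2B_\nu^2\nu_t^2/\mu$ and (8), we obtain
$$u_t\le\big[1-(\mu/2+\mu_\nu-\eta_t)\gamma_t\big]u_{t-1}+\mu_\nu\gamma_tR_t.$$
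The coefficients of $u_{t-1}$ and $R_t$ are non-negative, by the choice of $C_\delta$. Their sum is $1+(\eta_t-\mu/2)\gamma_t$. Thus
$$u_t\le e^{(\eta_t-\mu/2)\gamma_t}\max\{u_{t-1},R_t\}.$$
Apply Proposition 1 with $\lambda=\mu/2$ and $m=\lceil t/2\rceil$, noting that $\sum_{i=m}^t\gamma_i\ge t\gamma_t/2$. ∎

*Proof of Theorem 1.* Take $p=2$ in Lemma 2. Since $\lceil t/2\rceil\ge\tau/2$,
$$\delta_t\le\pi_t+\frac{2B_\nu^2C_\rho^{-2\nu}}{\mu\mu_\nu}\Big(\frac2\tau\Big)^{2\rho\nu}+\frac{2C_\sigma^2C_\gamma C_\rho^{\beta-2\sigma}}{\mu_\nu}\Big(\frac2\tau\Big)^s.$$
Substituting the value of $\tau$ gives (3). The stated order of $\pi_t$ follows from $t\ge\tau$. ∎

*Comparison with GWW (22).* Take $p=2$ and a value of $C_\delta$ admissible in both papers. By (6),
$$\frac{\mu\gamma_1}4t^{1-a}\ge\frac{\mu C_\gamma N_t^{(1-a)/(1+\rho)}}{4C_\rho^{(1-\beta-\alpha)/(1+\rho)}},$$
and their decay exponent is the right side with $4$ replaced by a larger number. The factor $\exp(\sum_i\eta_i\gamma_i)$ is the product of the two exponentials inside their first bracket. The quantity $\max\{\delta_0,R_1\}$ is at most the factor multiplying those exponentials. Their other terms are non-negative, so (9) is at most their final expression.

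### 5.2. Proofs for Section 3.2

*Proof of Theorem 2.* Take $p=4$ in (8) and (9). We have $R_t\le R_1t^{-\delta}$ and $t+1\le3\lceil t/2\rceil$. Lemma 2 therefore gives, for $i\ge1$,

$$
\|e_{i-1}\|_4^2\le Ki^{-\delta},\qquad K=\max\Big\{\|e_0\|_4^2,\ 3^\delta R_1,\ \sup_{t\ge1}(t+1)^\delta\pi_t\Big\}<\infty. \tag{10}
$$

For a sequence $(z_i)$, write $[z]_t=N_t^{-1}\sum_{i=1}^tn_iz_i$. Let $A_t(x)=N_t^{-1}\sum_{i=1}^tn_ii^{-x}$. By (6) and comparison with an integral,

$$
A_t(x)\le\frac{2t^{-x}}{\min\{1,1+\rho-x\}},\qquad0\le x<1+\rho. \tag{11}
$$

With $g_i^*=\nabla l_i(\theta^*)$, define
$$
\begin{aligned}
\xi_i&=g_i^*-\mathbb E_{i-1}g_i^*,&\zeta_i&=(g_i-g_i^*)-\mathbb E_{i-1}(g_i-g_i^*),\\
h_i&=(e_{i-1}-e_i)/\gamma_i,&r_i&=\big(He_{i-1}-\nabla L(\theta_{i-1})\big)+(g_i-h_i).
\end{aligned}
$$
Since $g_i=\nabla L(\theta_{i-1})+b_i+\xi_i+\zeta_i$, we have

$$
\bar\theta_t-\theta^*=-H^{-1}[\xi]_t+H^{-1}\big([h]_t-[\zeta]_t-[b]_t+[r]_t\big). \tag{12}
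$$

We bound the five terms in $L^2$. Both $(\xi_i)$ and $(\zeta_i)$ are martingale difference sequences, so each has orthogonal terms. Also, conditional centering does not increase an $L^2$ norm.

*The leading term.* Assumption 4 and $H\succeq\mu I$ give
$$\|H^{-1}\xi_i\|_2^2\le\|H^{-1}g_i^*\|_2^2\le\Lambda n_i^{-2\sigma}+\mu^{-2}C_\sigma'n_i^{-2(\sigma+\sigma')}.$$
With $V_t(x)=N_t^{-1}(\sum_{i=1}^tn_i^{2-2x})^{1/2}$, orthogonality yields

$$
\|H^{-1}[\xi]_t\|_2\le\Lambda^{1/2}V_t(\sigma)+\mu^{-1}C_\sigma'^{1/2}V_t(\sigma+\sigma'). \tag{13}
$$

Clearly $V_t(1/2)=N_t^{-1/2}$. For general $x\in[0,1]$, put $\bar n=C_\rho\tau^\rho=N_t/\tau$. The convex function $y\mapsto\sum_{i\le t}(n_i/\bar n)^y$ equals $t\le2\tau$ at $y=0$, and is at most $(n_t/\bar n)\tau\le2\tau$ at $y=2$. It is therefore at most $2\tau$ at $y=2-2x$, which gives
$$V_t(x)^2\le\frac{2\bar n^{1-2x}}{N_t}=2C_\rho^{\frac{1-2x}{1+\rho}}N_t^{-\frac{1+2\rho x}{1+\rho}}.$$
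Thus (13) is at most the first line of (5).

*The increments.* Let $w(x)=C_\rho x^{\rho+a}/\gamma_1$, so that $w(i)=n_i/\gamma_i$ and $w(0)=0$. Summation by parts gives
$$N_t[h]_t=\sum_{i=1}^t\big(w(i)-w(i-1)\big)e_{i-1}-w(t)e_t.$$
Since $\delta\le\rho+a$, we have $\int_0^tw'(x)x^{-\delta/2}\,dx\le2w(t)t^{-\delta/2}$. By (10) and (6),
$$\|[h]_t\|_2\le\frac{3K^{1/2}w(t)t^{-\delta/2}}{N_t}\le\frac{6K^{1/2}}{\gamma_1t^{1-a+\delta/2}}.$$

*The second martingale.* Assumption 2-p gives $\|\zeta_i\|_2^2\le C_\kappa^2Ki^{-\delta}$. By orthogonality and $n_i/N_t\le2/t$,
$$\|[\zeta]_t\|_2^2\le2C_\kappa^2KA_t(\delta)/t.$$

*The bias.* The triangle inequality, (7) and (10) give
$$\|[b]_t\|_2\le C_\rho^{-\nu}\big(D_\nu K^{1/2}A_t(\delta/2+\rho\nu)+B_\nu A_t(\rho\nu)\big).$$

*The quadratic remainder.* Integrating (4) along a segment gives $|He_{i-1}-\nabla L(\theta_{i-1})|\le C_\nabla'|e_{i-1}|^2/2$. Without projection, $g_i=h_i$. With projection, we use the distance to the boundary, as GWW do following Godichon-Baggioni and Portier (2017). The vector $\gamma_i(g_i-h_i)$ is the displacement caused by projecting, and its length is at most $\gamma_i|g_i|$ because $\theta_{i-1}\in\Theta$. It vanishes unless $\theta_i\in\partial\Theta$, in which case $|e_i|\ge D_\Theta$. Hence $|g_i-h_i|\le G_\Theta|e_i|^2/D_\Theta^2$. By (10),
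$$\|[r]_t\|_2\le C_\nabla''KA_t(\delta),$$
where $C_\nabla''=C_\nabla'/2$ without projection and $C_\nabla''=C_\nabla'/2+G_\Theta/D_\Theta^2$ with projection.

*Conclusion.* By (12), $\bar\delta_t^{1/2}$ is at most the first line of (5) plus

$$
\frac1\mu\Bigg[\frac{6K^{1/2}}{\gamma_1t^{1-a+\delta/2}}+C_\kappa\Big(\frac{2KA_t(\delta)}t\Big)^{1/2}+C_\nabla''KA_t(\delta)+\frac{D_\nu K^{1/2}A_t(\delta/2+\rho\nu)+B_\nu A_t(\rho\nu)}{C_\rho^\nu}\Bigg]. \tag{14}
$$

For every $x\ge0$, (11) gives $A_t(x)\le A_t(\min\{x,\delta\})=O(t^{-x}+t^{-\delta})$. Moreover, $(1+\delta)/2>1-a+\delta/2$ because $a>1/2$. Thus (14) is
$$O\big(t^{-(1-a+\delta/2)}+t^{-\delta}+t^{-(\delta/2+\rho\nu)}+B_\nu t^{-\rho\nu}\big).$$
By (6), $t$ has the order of $N_t^{1/(1+\rho)}$. If $\delta=s$, the first two terms give the maximum in (5), since $1-a+s/2=(2+\rho(2\sigma+\beta)-\alpha)/2$. Otherwise $B_\nu\ne0$ and $\delta=2\rho\nu$, so both are $O(t^{-\rho\nu})$ and belong to $\Psi_t$. The last two terms give the remaining terms of (5). ∎

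*Comparison with GWW (36).* Their Theorem 2 also follows with their own formula for $\Psi_t$. Suppose $B_\nu\ne0$, and let $Q_t=B_\nu A_t(\rho\nu)/(\mu C_\rho^\nu)$ be the last term of (14). Since $A_t(\rho\nu)\ge t^{-\rho\nu}$, the estimates above bound (14) by $(1+o(1))Q_t$ plus the first two remainders of GWW (11). In their notation,
$$D_\nabla^\kappa\ge\mu,\qquad D_\delta\ge\frac{2^{1+2\rho\nu}B_\nu^2}{\mu^2C_\rho^{2\nu}},\qquad\psi_x^\rho(2N_t/C_\rho)\ge\frac12\sum_{i=1}^ti^{-x}\quad(x>-1).$$
Together with $\delta\le2\rho\nu$, these show that the fifth summand of GWW (36) is at least $2^{1/4}Q_t$. It therefore dominates $(1+o(1))Q_t$ for all large $t$, and the finitely many other values of $t$ are absorbed by the $O$-terms.
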